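# Limits of center-Lipschitz criteria for inexact Newton methods with variable forcing terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the semilocal criteria of Argyros and Khattri for the Inexact Newton Method can be weakened. The data are a bound $a$ on the first Newton correction, the Lipschitz constant $L$, the center-Lipschitz constant $L_0$ and the forcing terms $\eta_n$. Optimality refers to the worst case over all Banach spaces. For every forcing sequence and every residual control of order $1+\phi$, capped at the residual of the zero step, we give a criterion and residual bounds that are optimal up to a factor 40 in $(L_0,L)$. For $\phi=0$ and positive forcing terms that increase to one and have summable products, we determine the convergence threshold for $a$ up to a factor $1+o(1)$ as $L/L_0\to\infty$. For $\eta_n=((n+1)/(n+2))^c$ with $c>1$, it is asymptotic to an explicit multiple of $L_0^{1/c-1}L^{-1/c}$. All counterexamples are smooth and finite-dimensional.

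*MSC:* 65H10, 65J15

*Keywords:* Inexact Newton method; Semilocal convergence; Center-Lipschitz condition; Forcing sequence; Lower bounds

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $F:D\subseteq X\to Y$ be continuously Fréchet differentiable. The Inexact Newton Method (INM) of Dembo, Eisenstat and Steihaug [4] seeks a solution of $F(x)=0$ through

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+z_n,\qquad n=0,1,2,\dots,\tag{1.1}$$

where $z_n$ is the residual left by a linear solver. A Kantorovich type criterion predicts convergence from a few constants attached to $x_0$.

Fix $a>0$, $0<L_0\le L$, $\phi\in[0,1]$ and forcing terms $\eta_n\ge0$. Put $\kappa=L/L_0$, and let $D$ be the open ball with center $x_0$ and radius $1/L_0$. We use the following conditions.

- $(C_1)$ $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le a$.
- $(C_2)$ $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for $x,y\in D$.
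- $(C_2')$ $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$ for $x\in D$.
- $(C_3)$ $\|F'(x_0)^{-1}z_n\|\le\omega_n(\|F'(x_0)^{-1}F(x_n)\|)$, where $\omega_n(r)=\min\{r,\eta_nr^{1+\phi}\}$.

The minimum in $(C_3)$ only excludes steps that solve the linear equation worse than the zero step does. It has no effect when $\phi=0$ and $\eta_n\le1$.

Improving on Guo [8], Shen and Li [10] proved a criterion in terms of $a$, $L$, $\phi$ and $\eta$ under the hypothesis

- $(C_4)$ $\eta:=\sup_n\eta_n<1$.

Ferreira and Svaiter [7] treated $\phi=0$ under a majorant condition. Argyros and Khattri [3] weakened the criterion of [10] by using $L_0$ to bound the inverse derivatives, as Argyros and Hilout [2] had done for Newton's method. A later refinement uses restricted domains [1]. As $\kappa\to\infty$, the criteria in [3] allow $a$ to be at most of order $1/\sqrt{L_0L}$. For Newton's method, however, it is known that $L$ can be dropped altogether: see Gutiérrez and Hernández [9] and Dubin [5], whose condition is $L_0a\le3-2\sqrt2$. Eisenstat and Walker [6] allow forcing terms that approach one, but they add a decrease test on $\|F\|$, which (1.1) does not have.

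These results are sufficient conditions. We ask how much the passage from $L$ to $L_0$ can gain in any valid criterion. Call a sequence satisfying (1.1) and $(C_3)$ a *run*. Call the data $(a,L_0,L,\phi,\{\eta_n\})$ *safe* if, for all $X$, $Y$ and $F$ satisfying $(C_1)$, $(C_2)$ and $(C_2')$, every run stays in $D$ and converges to a zero of $F$. Let $A$ be the supremum of the safe values of $a$ when the other data are fixed, with $A=0$ if there are none. We prove the following.

1. For arbitrary data, a scalar recursion defines a number $H$, homogeneous of degree one in $(L_0,L)$. The data are safe if $H<1/10$ and unsafe if $H>4$ (Theorem 3.3).
2. For $\phi=0$ and nondecreasing $\eta_n\in(0,1]$, there is an explicit criterion that is optimal up to a factor $44/\eta_0$. For such sequences, $(C_4)$ is exactly the condition under which $L$ can be dropped (Theorem 3.5).
3. If moreover $\eta_n\to1$ and $\sum_n\eta_0\cdots\eta_{n-1}<\infty$, we find $A$ up to a factor $1+o(1)$ as $\kappa\to\infty$ (Theorem 3.6). For example, $\eta_n=((n+1)/(n+2))^2$ gives
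$$A\sqrt{L_0L}\longrightarrow\tfrac14\sqrt{1-e^{-2}}.$$

Thus the geometric mean $\sqrt{L_0L}$ is not the true scale under $(C_4)$, but it is the true scale for a suitable forcing sequence. So is every other weighted geometric mean of $L_0$ and $L$. We know of no earlier matching upper and lower bounds that involve both constants and the forcing sequence.

Section 2 studies the scalar sequences. Section 3 proves the convergence theorems and constructs the counterexamples. Section 4 gives examples.

## 2. Majorizing sequences and their convergence

Our sequences majorize residuals rather than step lengths.

**Definition 2.1.** Set

$$\Psi_0(r)=\frac{L_0}{2}(r+\omega_0(r))^2,\qquad \Psi_n(r)=\int_0^{r+\omega_n(r)}\min\{Ls,\,2L_0(a+r)\}\,ds\quad(n\ge1).$$

For $\theta>0$ define $r_n=r_n(\theta)$ and $d_n$ by

$$r_0=a,\qquad r_{n+1}=\omega_n(r_n)+\theta\Psi_n(r_n),\qquad d_n=r_n+\omega_n(r_n).\tag{2.1}$$

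Let $H=\inf\{1/\theta:\{r_n(\theta)\}\text{ is bounded}\}$, with $\inf\emptyset=\infty$.

Multiplying $L_0$ and $L$ by a common factor has the same effect as multiplying $\theta$ by it, so $H$ is homogeneous of degree one. The quotients $\omega_n(r)/r$ and $\Psi_n(r)/r$ are nondecreasing in $r$. Since $\omega_n(r)\le r$, we have

$$\frac{L_0}2(r+\omega_n(r))^2\le\Psi_n(r)\le4L_0(a+r)r.\tag{2.2}$$

**Lemma 2.2.** *If $\theta H<1$, then $r_n\to0$ and $\theta L_0d_n<2$ for all $n$.*

**Proof.** Choose $\theta'>\theta$ such that $r_n'=r_n(\theta')$ is bounded. Then $r_n\le r_n'$, and monotonicity together with (2.2) gives

$$\frac{r'_{n+1}}{r'_n}\ge\frac{r_{n+1}}{r_n}+\frac{(\theta'-\theta)L_0}{2}\,r_n.$$

The ratios $r_{n+1}/r_n$ are bounded by (2.2). Hence $q_n=r'_n/r_n$ satisfies $q_{n+1}\ge q_n(1+\delta r_n)$ for some $\delta>0$. If $r_n$ did not tend to zero, then $q_n\to\infty$, and so $r_n=r_n'/q_n\to0$, a contradiction.

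If $\theta L_0d_n\ge2$, then $d_{n+1}\ge r_{n+1}\ge\theta L_0d_n^2/2\ge d_n$, and the same holds at all later steps. This contradicts $d_n\le2r_n\to0$. $\square$

**Remark 2.3.** Suppose that $\eta_n\le\eta$ and $q=\eta a^\phi<1$. If $8\theta L_0a\le1-q$, then (2.2) gives $r_n\le a$ for all $n$. If $\eta_n\equiv\eta$ and $q+\theta L_0a/2>1$, then $r_n$ grows geometrically. Thus

$$H\le\frac{8L_0a}{1-q},\qquad\text{and}\qquad H\ge\frac{L_0a}{2(1-q)}\ \text{ when }\eta_n\equiv\eta.\tag{2.3}$$

For the rest of this section we assume

$$\phi=0,\qquad 0<\eta_0\le\eta_1\le\dots\le1.\tag{S}$$

**Definition 2.4.** Put $P_0=1$, $P_n=\eta_0\cdots\eta_{n-1}$ and $T_N=\sum_{n\ge N}P_n\in(0,\infty]$. For $\varepsilon>0$ let

$$h(\varepsilon)=\kappa\varepsilon\inf_{N\ge0}e^{\varepsilon N}T_N.\tag{2.4}$$

With $\psi(v)=\int_0^v\min\{s,1\}\,ds$, define

$$v_0=\kappa,\qquad v_{n+1}=\eta_n\bigl(v_n+\varepsilon\psi(v_n)\bigr).\tag{2.5}$$

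Call $\varepsilon$ *subcritical* if $\{v_n\}$ is strictly decreasing. Let $\varepsilon^*(\kappa)$ be the supremum of the subcritical values, or $0$ if there are none.

The quotient $\psi(v)/v$ is increasing, and

$$v-\tfrac12\le\psi(v)\le\min\{v,v^2/2\},\qquad\psi(\mu v)\le\mu^2\psi(v)\quad(\mu\ge1).\tag{2.6}$$

The ratio $v_{n+1}/v_n=\eta_n(1+\varepsilon\psi(v_n)/v_n)$ increases with $\eta_n$, $v_n$ and $\varepsilon$. Therefore, if $v_{n+1}\ge v_n$ for one $n$, the same holds for all later $n$. Also, every positive $\varepsilon<\varepsilon^*(\kappa)$ is subcritical. Finally,

$$\kappa P_n\le v_n\le\kappa P_n(1+\varepsilon)^n.\tag{2.7}$$

**Lemma 2.5.** *Assume* (S).

*(a) If $\varepsilon v_NT_N<2P_N$ for some $N$, and in particular if $h(\varepsilon)<2$, then $\varepsilon$ is subcritical and $v_n\to0$.*

*(b) If $\varepsilon$ is subcritical, then $\varepsilon\min\{v_N,1\}T_N\le(2+\varepsilon)P_N$ for all $N$, and $h(\varepsilon/(2+\varepsilon))\le1$.*

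*(c) If $\eta_n\to1$ and $T_0<\infty$, then $v_n\to0$ for every subcritical $\varepsilon$. Moreover $\varepsilon^*(\kappa)>0$, and $\varepsilon^*(\kappa)\to0$ as $\kappa\to\infty$.*

**Proof.** From (2.5),

$$\frac{P_n}{v_n}-\frac{P_{n+1}}{v_{n+1}}=\frac{\varepsilon P_n\,\psi(v_n)/v_n^2}{1+\varepsilon\psi(v_n)/v_n}.\tag{2.8}$$

The right side is at most $\varepsilon P_n/2$. When $v_n\le1$, it is at least $\varepsilon P_n/(2+\varepsilon)$.

(a) Summing (2.8) gives $P_n/v_n\ge P_N/v_N-\varepsilon T_N/2>0$ for $n\ge N$. Since $P_n\to0$, we get $v_n\to0$, which forces strict decrease. The assertion about $h$ follows from (2.7).

(b) Restart (2.5) at index $N$ from $\min\{v_N,1\}$. The new sequence lies below $\{v_n\}$, so its ratios are below one and its terms are at most one. Summing (2.8) for it gives the first claim.

Put $\varepsilon'=\varepsilon/(2+\varepsilon)$, so that $e^{\varepsilon'}<1+\varepsilon/2$. If $v_n>1$ for all $n$, then $\eta_n(1+\varepsilon/2)<1$ for all $n$, and hence $h(\varepsilon')=0$. Otherwise let $N$ be the first index with $v_N\le1$. Then $v_N\ge\kappa P_N(1+\varepsilon/2)^N$, and the first claim yields $\kappa\varepsilon'e^{\varepsilon'N}T_N\le1$.

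(c) If $v_n$ decreased to a positive limit, its ratios would tend to a number greater than one, which is impossible. Next, $h(\varepsilon)\le\kappa\varepsilon T_0$, so $\varepsilon^*>0$ by (a). Finally, $\eta_n\to1$ implies $\inf_Ne^{\varepsilon'N}T_N>0$ for each $\varepsilon'>0$. By (b), no fixed $\varepsilon$ is subcritical for large $\kappa$. $\square$

For $c>1$ define

$$\tau_c=2(c-1),\qquad B_c=\tau_c^{\,c}e^{-\tau_c}+\frac12\int_0^{\tau_c}s^ce^{-s}\,ds.\tag{2.9}$$

When $P_n\to0$, let $N_\kappa$ be the first $n$ with $\kappa P_n\le1$.

**Lemma 2.6.** *Assume* (S), *$\eta_n\to1$ and $n(1-\eta_n)\to c\in(1,\infty]$. Then $T_0<\infty$ and, as $\kappa\to\infty$,*

$$\varepsilon^*(\kappa)\sim\frac{B_c^{1/c}}{N_\kappa}\quad(c<\infty),\qquad\qquad \varepsilon^*(\kappa)\sim\max_{n\ge1}\frac1n\ln\frac1{\kappa P_n}\quad(c=\infty).$$

**Proof.** The hypothesis gives $nP_n\to0$ and $T_0<\infty$. We also have

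$$nP_n-(n+1)P_{n+1}=\bigl(n(1-\eta_n)-\eta_n\bigr)P_n.\tag{2.10}$$

*Case $c<\infty$.* Summing (2.10) gives $T_n\sim nP_n/(c-1)$. Since $\ln\eta_n\sim-c/n$, we have $P_{\lfloor tn\rfloor}/P_n\to t^{-c}$ for $t>0$. Also $\kappa P_{N_\kappa}\to1$.

Fix $B>0$ and put $\varepsilon=B^{1/c}/N_\kappa$, $\sigma_n=B/(\kappa P_n)$ and $y_n=\sigma_nv_n$. Then $\sigma_{\lfloor\tau/\varepsilon\rfloor}\to\tau^c$ for every $\tau\ge0$. By monotonicity, this convergence is uniform on bounded intervals. Recursion (2.5) becomes

$$y_0=B,\qquad y_{n+1}=y_n+\varepsilon f(\sigma_n,y_n),\qquad f(\sigma,y)=\begin{cases}y-\sigma/2,&y\ge\sigma,\\ y^2/(2\sigma),&y<\sigma.\end{cases}$$

The function $f$ is Lipschitz on $[0,\infty)^2$. By the usual Gronwall estimate for Euler's method, $y_{\lfloor\tau/\varepsilon\rfloor}\to y(\tau)$, where

$$y'=f(\tau^c,y),\qquad y(0)=B.$$

For $B=B_c$ the solution is

$$y_*(\tau)=\begin{cases}e^\tau\left(B_c-\frac12\int_0^\tau s^ce^{-s}ds\right),&\tau\le\tau_c,\\[2pt] \tau_c\,\tau^{c-1},&\tau\ge\tau_c.\end{cases}$$

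Indeed, both pieces equal $\tau_c^{\,c}$ at $\tau_c$. The second is at most $\tau^c$ and solves $y'=y^2/(2\tau^c)$. The first solves $y'=y-\tau^c/2$. It is at least $\tau^c$, because $e^{-\tau}(y_*-\tau^c)$ has derivative $e^{-\tau}\tau^{c-1}(\tau/2-c)\le0$ on $[0,\tau_c]$ and vanishes at $\tau_c$.

Take $N=\lfloor2\tau_c/\varepsilon\rfloor$. Then $\varepsilon T_N/P_N\to4$ and $v_N\to y(2\tau_c)/(2\tau_c)^c$. Distinct solutions do not meet, so the last limit is less than $1/2$ for $B<B_c$ and greater than $1/2$ for $B>B_c$. For large $\kappa$, Lemma 2.5(a) shows that $\varepsilon$ is subcritical in the first case, and Lemma 2.5(b) shows that it is not in the second.

*Case $c=\infty$.* The numbers $n^{-1}\ln(1/(\kappa P_n))$ are eventually positive and tend to zero. So their maximum $\hat\varepsilon>0$ is attained at some index $M$. As $\kappa\to\infty$, we have $M\to\infty$ and $\hat\varepsilon\le M^{-1}\ln(1/P_M)\to0$.

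Now put $\sigma_n=1/(\kappa P_n)$. Then $\sigma_n\le e^{\hat\varepsilon n}$, with equality at $M$. Hence $\hat\varepsilon\ge\ln(1/\eta_M)\ge1-\eta_M$, and so $\hat\varepsilon M\to\infty$. By (2.10), $T_M\le MP_M$ for large $\kappa$.

Fix $\delta\in(0,1)$. Taking $N=M$ in (2.4) gives

$$h((1-\delta)\hat\varepsilon)\le\hat\varepsilon Me^{-\delta\hat\varepsilon M}\to0,$$

so $(1-\delta)\hat\varepsilon$ is eventually subcritical.

For $\varepsilon=(1+\delta)\hat\varepsilon$, the bound $\psi(v)\ge v-\frac12$ gives

$$\sigma_nv_n\ge(1+\varepsilon)^n(1-\Sigma),\qquad \Sigma=\frac\varepsilon2\sum_{k\ge0}\sigma_k(1+\varepsilon)^{-k-1}.$$

For large $\kappa$ we have $1+\varepsilon\ge e^{(1+\delta/2)\hat\varepsilon}$. Fix $\tau>0$ and put $j=\lfloor\tau/\hat\varepsilon\rfloor$. The terms with $k>j$ contribute $O(e^{-\delta\tau/2})$ to $\Sigma$, with a constant depending only on $\delta$. The remaining terms contribute $o(1)$, because for $k\le j$

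$$\sigma_k\le\sigma_{2j}P_{2j}/P_j\le e^{2\tau}P_{2j}/P_j\to0.$$

Thus $\Sigma\to0$. For large $\kappa$ it follows that $v_n\ge\frac12e^{\delta\hat\varepsilon n/2}$ for all $n$, so $\varepsilon$ is not subcritical. $\square$

## 3. Semilocal convergence of (INM) and its limits

After a translation and multiplication by $F'(x_0)^{-1}$, we may assume that $x_0=0$, $Y=X$ and $F'(0)=I$. Then $F'(x)$ is invertible throughout $D$.

The first lemma locates an iterate by means of its residual. Its opening inequality is the center-Lipschitz form of [7, Corollary 3.5].

**Lemma 3.1.** *Assume $(C_1)$, $(C_2)$ and $(C_2')$. Let $x_n\in D$, $\|F(x_n)\|\le r$ and $\|z_n\|\le\omega\le r$. Suppose that $\beta\in(0,1)$ satisfies*

$$2L_0(a+r)\le1-(1-\beta)^2,\qquad L_0(r+\omega)<(1-\beta)^2.$$

*Then $L_0\|x_n\|\le\beta$, $x_{n+1}\in D$ and*

$$\|F(x_{n+1})\|\le\omega+\Theta(\beta)\int_0^{r+\omega}\min\{Ls,2L_0(a+r)\}\,ds,\qquad\Theta(\beta)=\frac{1+\beta}{(1-\beta)^2}.\tag{3.1}$$

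*If the hypotheses hold at every step with the same $\beta$, and $F(x_n)\to0$, then $x_n$ converges to a zero $x^*$ and $\|x_n-x^*\|\le\|F(x_n)\|/(1-\beta)$.*

**Proof.** Put $G(x)=F(x)-F(0)-x$. Then $\|G'(x)\|\le L_0\|x\|$ and $\|G(x)\|\le L_0\|x\|^2/2$. So $t=\|x_n\|$ satisfies

$$t-L_0t^2/2\le a+r.$$

Since $L_0t<1$, this gives $L_0t\le\beta$ and then $t\le(a+r)/(1-\beta)$. The step $w=x_{n+1}-x_n$ has norm at most $(r+\omega)/(1-\beta)$, so $L_0\|x_{n+1}\|<1$.

Equation (1.1) can be written as $x_{n+1}=z_n-F(0)-G(x_n)-G'(x_n)w$. Hence

$$\|x_{n+1}\|\le a+r+\frac{\beta t}2+\frac{2\beta r}{1-\beta}\le(a+r)\frac{1+2\beta}{1-\beta}.$$

For $y$ on the segment from $x_n$ to $x_{n+1}$, conditions $(C_2)$ and $(C_2')$ therefore give

$$\|F'(y)-F'(x_n)\|\le\min\Bigl\{L\|y-x_n\|,\ 2L_0(a+r)\frac{1+\beta}{1-\beta}\Bigr\}.$$

Integrating along the segment and rescaling the variable by $1-\beta$ proves (3.1). The last assertion follows from $\|F(x)-F(y)\|\ge(1-\beta)\|x-y\|$, which holds on the closed ball of radius $\beta/L_0$. $\square$

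The counterexamples are assembled from functions of one variable. Call $g\in C^\infty(\mathbb R)$ *admissible* if $g(0)=0$, $|g'(u)|\le L_0|u|$ and $|g''(u)|\le L$ for all $u$. Write

$$E_g(\xi,\xi')=g(\xi')-g(\xi)-g'(\xi)(\xi'-\xi).$$

**Lemma 3.2.** *Let $d=|\xi'-\xi|>0$, $\nu=\operatorname{sign}(\xi'-\xi)$ and $R\ge0$. There is an admissible $g$ with $E_g(\xi,\xi')=R$ in each of the following cases.*

*(a) $\xi>\max\{0,\xi'\}$ and $R<\int_0^d\min\{Ls,L_0\xi\}\,ds$. Here we can also require $g(\xi')=g'(\xi')=0$.*

*(b) $\xi,\xi'\ge0$ and $R<E^*(\xi,\xi'):=\int_0^d\min\{Ls,L_0(2\xi+\nu s)\}\,ds$.*

**Proof.** In cases (a) and (b), respectively, put

$$\gamma(u)=\bigl(\min\{L_0\xi,Ld\}-L|u-\xi|\bigr)_+,\qquad \gamma(u)=-\nu\max\{L_0\xi-L|u-\xi|,\,-L_0|u|\}.$$

In each case $\gamma$ is $L$-Lipschitz, $|\gamma(u)|\le L_0|u|$, and $\int_\xi^{\xi'}(\gamma(u)-\gamma(\xi))\,du$ equals the stated integral. In case (a), $\gamma$ vanishes on $(-\infty,\max\{0,\xi'\}]$.

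Convolve $\operatorname{sign}(\gamma)(|\gamma|-L\delta)_+$ with a smooth probability density supported in $[-\delta,\delta]$. The result $\tilde\gamma$ is smooth and $L$-Lipschitz. It satisfies $|\tilde\gamma|\le|\gamma|$ and $|\tilde\gamma-\gamma|\le2L\delta$ pointwise. For small $\delta$, the function $g(u)=\int_0^u\tilde\gamma$ is admissible and has $E_g(\xi,\xi')>R$. Multiply it by a suitable number in $[0,1]$. $\square$

Give $\mathbb R^{N+1}$ the maximum norm, and write coordinates as superscripts. For admissible $g_1,\dots,g_N$ and indices $0\le j(k)<k$, set

$$F^0(x)=x^0-a,\qquad F^k(x)=x^k-a+g_k(x^{j(k)})\quad(1\le k\le N).\tag{3.2}$$

This triangular map is a $C^\infty$ diffeomorphism with $F'(0)=I$ and $\|F(0)\|=a$. Each row of $F'(x)-I$ has at most one nonzero entry, so $(C_2)$ and $(C_2')$ hold on the whole space. By (1.1),

$$F^0(x_{n+1})=z_n^0,\qquad F^k(x_{n+1})=z_n^k+E_{g_k}\bigl(x_n^{j(k)},x_{n+1}^{j(k)}\bigr).\tag{3.3}$$

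Note also that data with $L_0a>1/2$ are always unsafe, since $x-a-L_0x^2/2$ then has no real zero.

**Theorem 3.3.** *Let $\phi\in[0,1]$ and $\eta_n\ge0$ be arbitrary.*

*(a) If $H<1/10$, the data are safe. Every run satisfies*
$$\|F'(x_0)^{-1}F(x_n)\|\le r_n(10),\qquad\|x_n-x^*\|\le\sqrt5\,r_n(10).$$

*(b) If $L_0a\le1/2$, then for every $N\ge1$ there are a map (3.2) and a run with $\|F(x_n)\|\ge r_n(1/4)$ for all $n\le N$.*

*(c) If $H>4$, the data are unsafe.*

**Proof.** (a) Take $\theta=10$. By Lemma 2.2, $r_n\to0$ and $L_0r_n\le L_0d_n<1/5$ for all $n\ge0$. Thus the numerical hypotheses of Lemma 3.1 hold for $r=r_n$, $\omega=\omega_n(r_n)$ and $\beta=1-1/\sqrt5$. For this $\beta$ we have $\Theta(\beta)<10$.

At the first step, $\|x_1\|\le d_0$ and $F(x_1)=z_0+G(x_1)$, so $\|F(x_1)\|\le r_1$. Induction with Lemma 3.1 proves the rest.

(b) Take $\theta=1/4$ and $j(k)=k-1$. Let $z_n$ have the entry $\omega_n(r_n)$ in position $n+1$ if $n<N$, the entry $-\omega_n(r_n)$ in position $n$ if $1\le n\le N$, and zeros elsewhere. Coordinates $0,\dots,n$ of the iterates do not depend on $g_{n+1},\dots,g_N$. We may therefore choose the $g_n$ one after another. We do this so that

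$$F^n(x_n)=r_n,\qquad x_n^n\ge\frac{a+r_n}2,\qquad x_{n+1}^n=x_n^n-d_n\qquad(1\le n\le N).\tag{3.4}$$

Let $g_1(u)=\Psi_0(a)u^2/(4a^2)$. It is admissible because $\Psi_0(a)\le2L_0a^2$. We have $x_1^0=x_2^0=a$, $x_1^1=a+\omega_0(a)$ and $g_1(a)\le a$. These facts give (3.4) for $n=1$.

Suppose that (3.4) holds for some $n<N$. Then

$$\tfrac14\Psi_n(r_n)=\int_0^{d_n}\min\Bigl\{\frac{Ls}4,\frac{L_0(a+r_n)}2\Bigr\}ds<\int_0^{d_n}\min\{Ls,L_0x_n^n\}\,ds.$$

Choose $g_{n+1}$ by Lemma 3.2(a), with $\xi=x_n^n$, $\xi'=x_{n+1}^n$ and $R=\Psi_n(r_n)/4$. By (3.3), $F^{n+1}(x_{n+1})=r_{n+1}$. Since $g_{n+1}(\xi')=0$, we get $x_{n+1}^{n+1}=a+r_{n+1}$. Since $g'_{n+1}(\xi')=0$, the next step in this coordinate is $-d_{n+1}$. This proves (3.4).

In particular $\|z_n\|\le\omega_n(\|F(x_n)\|)$ for all $n$, so the sequence is a run.

(c) We may assume that $L_0a\le1/2$. The sequence $\{r_n(1/4)\}$ is unbounded, and (3.4) gives $\|x_N\|\ge r_N/2$. For suitable $N$, the run leaves the closure of $D$. $\square$

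Thus any data accepted by a valid criterion satisfy $H<1/10$ once $L_0$ and $L$ are divided by any number greater than 40.

We now assume (S). Put

$$J(r)=\int_0^{2r}\min\{Ls,2L_0a\}\,ds=4L_0a\,\frac a\kappa\,\psi\Bigl(\frac{\kappa r}a\Bigr)\le\min\{2Lr^2,4L_0ar\}.$$

Whenever Lemma 3.1 applies with $\omega=\eta_nr$, it gives

$$\|F(x_{n+1})\|\le\eta_nr+\Theta(\beta)(1+r/a)J(r).\tag{3.5}$$

The next construction nearly attains this bound when $r/a$ and $L_0a$ are small. One coordinate oscillates about its limit value. At each step another coordinate records a nearly maximal linearization error, which enlarges the residual allowed at the following step.

**Lemma 3.4.** *Assume* (S), *and let $\varepsilon>0$ not be subcritical. Suppose that either*

*(i) $\varepsilon(1+\varepsilon)\le L_0a$, or*

*(ii) $\varepsilon(1+\varepsilon)^m<4(1-P_{m-1})L_0a$ for some integer $m\ge2$.*

*Then some map (3.2) has a run that ends in a cycle of period two.*

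**Proof.** In case (i) put $m=1$. Let

$$\mu=(1+\varepsilon)^m,\qquad R(b)=\frac{\mu\varepsilon}{4L_0a}J(b).$$

Define $b_n=aP_n$ for $0\le n\le m$, and

$$b_{n+1}=\min\{b_n,\ \eta_n(b_n+R(b_n))\}\qquad(n\ge m).$$

We first show that $\{b_n\}$ is eventually constant. If $b\ge av_n/(\kappa\mu)$, then (2.6) gives $R(b)/b\ge\varepsilon\psi(v_n)/v_n$. By (2.7), $b_m\ge av_m/(\kappa\mu)$. If $b_n$ were strictly decreasing for $n\ge m$, induction would give $b_n\ge av_n/(\kappa\mu)$ and $b_{n+1}/b_n\ge v_{n+1}/v_n$ for all $n\ge m$. This is impossible, because $v_{n+1}\ge v_n$ for large $n$. So $b_{M+1}=b_M$ for some $M\ge m$. As $\eta_n$ is nondecreasing, $b_n=b_M>0$ for all $n\ge M$.

Put $\xi_n=a-(-1)^nb_n$. Then $\xi_0=0$, $\xi_n\ge0$ and $d:=|\xi_n-\xi_{n-1}|\ge2b_n$. We claim that

$$E^*(\xi_{n-1},\xi_n)>R(b_n)\qquad(n\ge m).\tag{3.6}$$

In case (ii), both points are at least $a(1-P_{m-1})$. Hence $E^*\ge(1-P_{m-1})J(b_n)>R(b_n)$. In case (i), the integrand defining $E^*$ is concave and vanishes at zero, and $\xi_{n-1}+\xi_n>a$. Hence

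$$E^*\ge\frac d2\min\{Ld,L_0(\xi_{n-1}+\xi_n)\}>b_n\min\{Lb_n/2,L_0a\}\ge\tfrac14J(b_n)\ge R(b_n).$$

In (3.2) take $N=M+2$, $j(k)=0$ for all $k$, and $g_k=0$ for $k<m$. For $m\le k\le N$, use (3.6) and Lemma 3.2(b) to arrange $E_{g_k}(\xi_{k-1},\xi_k)=R(b_k)$. Choose the residuals

$$z_n=b_{n+1}\bigl((-1)^n,1,\dots,1\bigr).$$

By (3.3), for $n\ge1$ we have

$$x_n^0=\xi_n,\qquad F^k(x_n)=b_n+E_{g_k}(\xi_{n-1},\xi_n).$$

Thus $\|F(x_n)\|\ge b_n$ for all $n$. Each pair $(\xi_{n-1},\xi_n)$ with $n\ge m$ already occurs for an index between $m$ and $N$. So $\|F(x_n)\|\ge b_n+R(b_n)$ for $n\ge m$. In both ranges, $\|z_n\|=b_{n+1}\le\eta_n\|F(x_n)\|$, and the sequence is a run.

For $n>M$, $F(x_n)$ alternates between two distinct values. Since $F$ is injective, so does $x_n$. $\square$

**Theorem 3.5.** *Assume* (S), *and let $h$ be given by (2.4). The data are safe if*

$$h(11L_0a/\eta_0)<1,$$

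*and unsafe if*

$$h(L_0a/4)>1.$$

*In particular, for fixed $L_0$, we have $\inf_{L\ge L_0}A>0$ if and only if $(C_4)$ holds.*

**Proof.** Let $\varepsilon=11L_0a/\eta_0$ and suppose that $h(\varepsilon)<1$. Then $\eta_0<1$ and $T_N\ge\eta_0^N/(1-\eta_0)$. If $\varepsilon\ge\ln(1/\eta_0)$, this would give $h(\varepsilon)\ge\ln(1/\eta_0)/(1-\eta_0)\ge1$. Therefore

$$L_0a<\frac{\eta_0\ln(1/\eta_0)}{11}\le\frac1{11e}<0.04.$$

So Lemma 3.1 applies with $\beta=0.1$ for all $r\le a$, and $8\Theta(0.1)<11$.

By Lemma 2.5(a), $\rho_n=av_n/\kappa$ decreases from $a$ to zero. If $\|F(x_n)\|\le\rho_n$, then (3.5) gives

$$\|F(x_{n+1})\|\le\frac a\kappa\bigl(\eta_nv_n+11L_0a\,\psi(v_n)\bigr)\le\rho_{n+1}.$$

Hence the data are safe.

Now let $h(L_0a/4)>1$. We may assume that $L_0a\le1/2$. For $\varepsilon=2L_0a/3$ we have $\varepsilon/(2+\varepsilon)>L_0a/4$. Since $h$ is nondecreasing, Lemma 2.5(b) shows that $\varepsilon$ is not subcritical. Also $\varepsilon(1+\varepsilon)\le L_0a$, so Lemma 3.4(i) applies.

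Finally, under $(C_4)$ we have $h(\varepsilon)=0$ for $\varepsilon<\ln(1/\eta)$, whatever $L$ is. If $(C_4)$ fails, then $\eta_n\to1$, and $h(\varepsilon)\to\infty$ as $\kappa\to\infty$ for each fixed $\varepsilon$. $\square$

We can now prove the asymptotically exact result.

**Theorem 3.6.** *Fix a forcing sequence satisfying* (S), *$\eta_n\to1$ and $T_0<\infty$. Then*

$$A\sim\frac{\varepsilon^*(\kappa)}{4L_0}\qquad\text{as }\kappa=L/L_0\to\infty.$$

*In particular, if $n(1-\eta_n)\to c\in(1,\infty]$, then*

$$A\sim\frac{B_c^{1/c}}{4L_0N_\kappa}\quad(c<\infty),\qquad\qquad A\sim\frac1{4L_0}\max_{n\ge1}\frac1n\ln\frac{L_0}{LP_n}\quad(c=\infty).\tag{3.7}$$

**Proof.** Fix $\lambda>1$. By Lemma 2.5(c), $\varepsilon^*=\varepsilon^*(\kappa)$ is positive and tends to zero.

*Upper bound on $A$.* Let $4L_0a=\lambda^3\varepsilon^*$ and $\varepsilon=\lambda\varepsilon^*$. Fix $m\ge2$ with $1-P_{m-1}>1/\lambda$. For large $\kappa$ we have $(1+\varepsilon)^m<\lambda$. Then Lemma 3.4(ii) applies, and the data are unsafe.

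*Lower bound on $A$.* Let $4L_0a=\lambda^{-5}\varepsilon^*$ and $\varepsilon=\varepsilon^*/\lambda$. Then $\rho_n=\lambda av_n/\kappa$ decreases to zero. Fix $\beta$ and $m$ such that

$$\Theta(\beta)\le\lambda,\qquad\eta_m\ge1/\lambda,\qquad1+\lambda^2P_m\le\lambda.$$

Since $L_0a\to0$, Lemma 3.1 applies for all $r\le\lambda a$ once $\kappa$ is large. For such $r$, the right side of (3.5) is $(\eta_n+o(1))r$, uniformly. Applying this $m$ times gives, for large $\kappa$,

$$\|F(x_m)\|\le\lambda aP_m\le\rho_m.$$

By (2.7), we also have $\rho_n\le\rho_m\le\lambda^2aP_m$ for $n\ge m$ and large $\kappa$. Hence $1+\rho_n/a\le\lambda$. If $n\ge m$ and $\|F(x_n)\|\le\rho_n$, then (3.5) and (2.6) yield

$$\|F(x_{n+1})\|\le\eta_n\rho_n+4\lambda^4L_0a\,\frac a\kappa\psi(v_n)=\eta_n\rho_n+\varepsilon\frac a\kappa\psi(v_n)\le\rho_{n+1}.$$

The last step uses $\lambda\eta_n\ge1$. So the data are safe.

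Safety is preserved when $a$ decreases. Thus $\lambda^{-5}\le4L_0A/\varepsilon^*\le\lambda^3$ for large $\kappa$. Letting $\lambda\downarrow1$ proves the first claim, and Lemma 2.6 gives (3.7). $\square$

## 4. Examples

**Example 4.1 (comparison under $(C_4)$).** By (2.3) and Theorem 3.3, the condition

$$80L_0a<1-\eta a^\phi\tag{4.1}$$

guarantees convergence for every $L$. Here $r_n(10)\le a$, so the minimum in $(C_3)$ is never active, and (4.1) also covers the uncapped control of [3,10]. For constant forcing terms with $\eta a^\phi<1$, the data are unsafe when $L_0a>8(1-\eta a^\phi)$.

The increments $\Delta_n$ of the sequences (2.3) and (2.44) of [3] satisfy $\Delta_1\ge L_0a^2/2$ and $\Delta_{n+1}\ge L\Delta_n^2/2$ for $n\ge1$. Their convergence therefore requires $a\sqrt{L_0L}<2$. So (4.1) improves on them by an unbounded factor as $\kappa\to\infty$.

For $\phi=0$ and $L_0=L$, the criteria of [7,10] require $La=O((1-\eta)^2)$, whereas (4.1) has the correct order $1-\eta$. For small $\eta$ and moderate $\kappa$, the earlier constants are better than ours.

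**Example 4.2 (weighted geometric means).** Let $\phi=0$ and $\eta_n=((n+1)/(n+2))^c$ with $c>1$. Then $P_n=(n+1)^{-c}$ and $N_\kappa\sim\kappa^{1/c}$. As $\kappa\to\infty$, (3.7) gives

$$A\sim\frac{B_c^{1/c}}{4\,L_0^{1-1/c}L^{1/c}}.$$

For $c=2$, formula (2.9) gives $B_2=4e^{-2}+(1-5e^{-2})=1-e^{-2}$. Hence

$$A\sqrt{L_0L}\to\tfrac14\sqrt{1-e^{-2}}=0.2324\ldots.$$

For the faster decay $P_n=e^{-\sqrt n}$, the second formula in (3.7) gives $A\sim1/(16L_0\ln\kappa)$.

**Example 4.3 (a cycle in the plane).** The orders of magnitude for finite $c$ already occur in dimension two. Assume (S) and $n(1-\eta_n)\to c\in(1,\infty)$. Let $M$ be the first index with $(\kappa+1)P_{M-1}<1$, and put $b_n=aP_{\min\{n,M\}}$.

Since $Lb_{M-1}<L_0(a-b_{M-1})$, there is an admissible $g$ with $g'(u)=L(u-a)$ for $|u-a|\le b_{M-1}$. To obtain $g'$, clip $L(u-a)$ to the range $\pm L_0(|u|-\delta)_+$ and mollify with an even kernel supported in $[-\delta,\delta]$, for small $\delta$. Take

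$$F(x)=\bigl(x^0-a,\ x^1-a+g(x^0)\bigr),\qquad z_n=b_{n+1}\bigl((-1)^n,1\bigr).$$

By (3.3), $\|F(x_n)\|\ge b_n$ for all $n$, and $\|F(x_n)\|\ge b_M+2Lb_M^2$ for $n\ge M$. So this is a run ending in a two-cycle whenever

$$2LaP_M\ge1/\eta_M-1.$$

As $\kappa\to\infty$, this condition reads $a\ge(c/2+o(1))/(L_0N_\kappa)$.

For instance, take the sequence of Example 4.2 with $c=2$, and let $L_0=1$, $L=10^4$ and $a=0.011$. Then $M=101$, and the condition is $220/102^2\ge205/102^2$, which holds. The inexact iteration cycles forever, although $P_n\to0$ and Newton's method solves the same system in two steps.

## 5. Conclusions

Under the control $(C_3)$, no criterion based on $a$, $L_0$, $L$, $\phi$ and $\{\eta_n\}$ and valid in all Banach spaces can improve on $H<1/10$ by more than a factor 40 in the Lipschitz constants. For $\phi=0$ and positive nondecreasing forcing terms, the gain from the center-Lipschitz condition is governed by the decay of their products. Geometric decay makes $L$ unnecessary, while the decay $(n+1)^{-c}$ with $c>1$ leaves the factor $L^{1/c}$, with the asymptotically exact constant in (3.7).

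We have not optimized the factor 40. The examples attaining the constant in (3.7) use the maximum norm in a dimension that grows with $L/L_0$. The corresponding constants in Hilbert space and in fixed dimension are not determined here.
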